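# High Order Inverse Function Theorems with Loss of Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend Frankowska's high order inverse mapping theorem to problems with loss of derivatives. The map $G$ is continuous, its domain carries complete metrics $d_0\le d_1\le\cdots$, and its increments can be smoothed. The target is a scale of $p$-smooth Banach spaces $X_s$ with smoothing operators. Suppose that the convex hulls of bounded $k$-th order difference quotients cover the target with a loss of $\ell$ derivatives, and with a loss of $m$ derivatives in the base point. Then, locally,
$$\operatorname{dist}_r(u,G^{-1}(y))\le L\|y-G(u)\|_s^{1/k}\qquad\text{for } r>m,\quad s>kr+\tfrac{pk-1}{p-1}\,\ell .$$
For $\ell>0$ this threshold is optimal in the class considered. Frankowska's theorem is the case of constant scales. Applications to Taylor coefficients and to flows are given.

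**Key words** Inverse function theorem, open mapping principle, high order variation, loss of derivatives, Hölder metric regularity.

## 1 Introduction

When the linearization of an equation $G(u)=y$ is degenerate or does not exist, one may still solve the equation by using increments of higher order. Frankowska showed that it is enough to examine their convex hull. In her statement $B$ is the closed unit ball, $B_h(u)$ is the closed ball of radius $h$ about $u$, and $G^{(1)}(u)$ is the contingent variation, recalled in Section 2.

**Theorem 1.1** ([9, Theorem 4.1]) *Let $G$ be a continuous map from a complete metric space $U$ to a uniformly smooth Banach space $X$. Let $k\ge1$ and $\rho,M>0$. Suppose that*
$$\rho B\subset\overline{co}\Big(\frac{G(B_h(u))-G(u)}{h^k}\cap MB+G^{(1)}(u)\Big)\tag{1}$$
*whenever $d(u,\bar u)$ and $h>0$ are small. Then $\operatorname{dist}(u,G^{-1}(y))\le L\|y-G(u)\|^{1/k}$ for some $L$ and all $(u,y)$ near $(\bar u,G(\bar u))$.*

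Condition (1) involves one norm and one metric. It does not allow for either of the following forms of loss of derivatives:

i) The increments span only a dense subspace, oscillating directions being harder to produce.

ii) The estimates of the increments require more regularity of $u$ than the perturbed points possess.

High order variations of set-valued maps were studied further by Frankowska [10] and by Frankowska and Quincampoix [11]. General moduli of openness appear in [4], [14]. Roubal [17] recently obtained anisotropic estimates at a fixed base point for finite dimensional targets. These results concern a fixed pair of spaces.

Loss of derivatives is the subject of Nash–Moser theory [12], [13], [2] and of its variational versions [7], [15], [8]. Those theorems are of first order: the derivative, or a first order substitute, has to be onto. The closest to ours is the theorem of Ekeland and Séré [8] for Gâteaux differentiable tame maps. If a right inverse of the derivative loses $\ell$ derivatives, it gives a solution of regularity $r$ from small data of regularity $s>r+\ell$.

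Here we treat high order, convexification and loss of derivatives together. The ball $\rho B$ in (1) is replaced by $\rho\lambda^{-\ell}S_\lambda B$, where $S_\lambda$ is a smoothing operator at frequency $\lambda$. This set may be finite dimensional. The inclusion is required only at base points controlled in metrics $m$ orders stronger than those which measure the perturbations. Under the assumptions $H_1)$–$H_3)$ of Section 2, for a $p$-smooth target scale and integers $r>m$, we prove the local estimate
$$\operatorname{dist}_r(u,G^{-1}(y))\le L\|y-G(u)\|_s^{1/k},\qquad s>kr+\frac{pk-1}{p-1}\,\ell .\tag{2}$$
It follows from a finer estimate of Besov type at the critical index. Under one more tame bound, smooth data have smooth preimages.

For constant scales, (2) is Theorem 1.1. For $k=1$ the threshold agrees with that of [8], where no smoothness of the norms is needed. The main new case is $k>1$. There the modulus of smoothness, which is invisible in the conclusion of Theorem 1.1, determines the loss. In Hilbert scales $\ell$ becomes $(2k-1)\ell$. We show by an example that the threshold cannot be lowered for any $p\in(1,2]$, $k\ge1$ and $\ell>0$.

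The following count explains the threshold. Put $q=p/(p-1)$. With $n$ well chosen increments of size $t$, one advances by $nt\lambda^{-\ell}$ in the desired direction, with an error of order $tn^{1/p}$. Thus $n$ must be of order $\lambda^{q\ell}$. A displacement of size $a$ then costs $nt^{1/k}\approx(a\lambda^{\ell+q(k-1)\ell})^{1/k}$.

Several ingredients are borrowed. Ekeland's principle is combined with smoothness of the norm in [9]. Choosing each increment against the accumulated error goes back to Blackwell [3] and to greedy convex approximation [5]. Smoothing the corrections is Nash's idea (see [12]), and introducing the right-hand side block by block follows [13], [2]. Replacing the Newton step by a variational argument, in norms adapted to a frequency, comes from [8].

Section 2 contains the definitions, the assumptions and examples. Section 3 converts the convex hull condition into approximate solutions. The inverse mapping theorem is proved in Section 4 and its optimality in Section 5. Section 6 gives applications.

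## 2 Variations in graded spaces

All Banach spaces are real. Let $1<p\le2$ and $q=p/(p-1)$. A Banach space $(Y,|\cdot|)$ is *$p$-smooth with constant $K$* if for every $x\in Y$ there is $\xi_x\in Y^*$ with
$$|\xi_x|\le|x|^{p-1},\qquad |x+w|^p\le|x|^p+p\langle\xi_x,w\rangle+K|w|^p\quad\forall\,w\in Y.\tag{3}$$
This holds for some $K$ exactly when the modulus of smoothness is $O(t^p)$ [18]. Such spaces are reflexive. By Pisier's theorem [16], every uniformly smooth space has an equivalent $p$-smooth norm for some $p>1$.

**Definition 2.1** A *$p$-smooth scale* is a decreasing family of Banach spaces $X_s$, $s\ge0$, with norms nondecreasing in $s$, each having an equivalent $p$-smooth norm. It is equipped with linear operators $S_\lambda:X_0\to X_\infty=\bigcap_sX_s$, $\lambda\ge1$, such that
$$\|S_\lambda x\|_t\le C_t\lambda^{t-s}\|x\|_s,\qquad\|x-S_\lambda x\|_s\le C_t\lambda^{s-t}\|x\|_t\qquad(s\le t).\tag{4}$$
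We also require that $S_{\lambda'}S_\lambda=S_\lambda$ for $\lambda'\ge2\lambda$, and that $S_\lambda x\to x$ in $X_0$ as $\lambda\to\infty$.

Sobolev spaces on a torus, with Fourier projections, form a $2$-smooth scale. We write $B$ for the unit ball of $X_0$, and put $R_0=S_1$, $R_i=S_{2^i}-S_{2^{i-1}}$.

Let $U$ be a set with complete metrics $d_0\le d_1\le\cdots$, which may take the value $+\infty$. Fix a map $G:U\to X_0$, a point $\bar u\in U$, an integer $m\ge0$ and real numbers $k\ge1$, $\ell\ge0$, $0<\epsilon\le1$. Set
$$W=\{u: d_m(u,\bar u)\le\epsilon\},\qquad U_\infty=\{u: d_t(u,\bar u)<\infty\ \ \forall\,t\}.$$
For an integer $N$ and $\lambda\ge1$ define, with maxima over $t=0,1,\dots,N$,
$$\|x\|_{N,\lambda}=\max_t\lambda^{-t}\|x\|_t,\qquad d_{N,\lambda}=\max_t\lambda^{-t}d_t,\qquad D_{N,\lambda}=\max_t\lambda^{-t}d_{t+m}.$$
Let $B^{N,\lambda}$ be the closed unit ball of $\|\cdot\|_{N,\lambda}$, and let $B_h^{N,\lambda}(u)$ be the closed $d_{N,\lambda}$-ball of radius $h$ about $u$.

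**Definition 2.2** The *contingent variation* $G^{(1)}_{N,\lambda}(u)$ is the set of limits in $X_N$ of quotients $(G(u_i)-G(u))/h_i$, where $h_i\to0+$ and $u_i\in B_{h_i}^{N,\lambda}(u)$. We put
$$V_{N,\lambda}(u,h,M)=\overline{co}\Big(\frac{G(B^{N,\lambda}_h(u))-G(u)}{h^k}\cap MB^{N,\lambda}+G^{(1)}_{N,\lambda}(u)\Big),$$
the closure being taken in $X_N$.

Thus $V_{N,\lambda}$ is the right-hand side of (1), computed in the rescaled norm and metric. We make the following assumptions. All indices in them are nonnegative integers, and an inequality with an infinite distance on its right is void.

$H_1)$ $G$ is continuous from $(W,d_m)$ to $X_0$.

$H_2)$ *Increments can be smoothed.* There are constants $C_j,P_t\ge0$ with the following property. If $u\in W$, $d_m(u,u')\le\epsilon$ and $\mu\ge1$, then some $u''\in U$ satisfies
$$d_j(u,u'')\le C_j\mu^{j-i}d_i(u,u')\qquad(i\le j),\tag{5}$$
$$\|G(u'')-G(u')\|_t\le C_j\big(1+d_{t+m}(u,\bar u)+d_{t+m}(u,u')\big)^{P_t}\mu^{t+m-j}d_j(u,u')\qquad(t+m\le j).\tag{6}$$

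$H_3)$ *Covering with loss.* For all large $N$ and every $\kappa>0$ there are $\rho,M,h_0>0$ such that
$$\rho\lambda^{-\ell}S_\lambda B\subset V_{N,\lambda}(u,h,M)+\kappa\rho\lambda^{-\ell}B^{N,\lambda}\tag{7}$$
whenever $\lambda\ge1$, $D_{N,\lambda}(u,\bar u)\le\epsilon$ and $0<h\le h_0\lambda^{-m}$.

The last assumption is used only to obtain smooth solutions.

$H_4)$ $\|G(u)-G(\bar u)\|_t\le C_t(1+d_{t+m}(u,\bar u))$ for all $u\in W$ and all $t$.

**Example 1. Constant scales**

In the setting of Theorem 1.1 take $X_s=X$, $S_\lambda=Id$, $d_t=d$ and $m=\ell=0$. By Pisier's theorem this is a $p$-smooth scale for some $p$. The rescaled norms and metrics are the original ones, and $G^{(1)}_{N,\lambda}=G^{(1)}$. Assumption $H_2)$ holds with $u''=u'$, and (1) implies $H_3)$.

**Example 2. Tame maps between Banach scales**

Let $(E_t,\|\cdot\|'_t)$ be a decreasing sequence of Banach spaces with nondecreasing norms and linear operators $J_\mu$ satisfying (4). Take $U=E_0$, $d_t(u,u')=\|u-u'\|'_t$ and $\bar u=0$. Suppose that on the open unit ball of $E_{m_0}$
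$$\|G(u)-G(u')\|_t\le C_t\big(\|u-u'\|'_{t+m_0}+(\|u\|'_{t+m_0}+\|u'\|'_{t+m_0})\|u-u'\|'_{m_0}\big).$$
The values of $G$ outside this ball are irrelevant. For $m\ge m_0$ and small $\epsilon$, the assumptions $H_1)$, $H_2)$, $H_4)$ hold with $u''=u+J_\mu(u'-u)$.

**Example 3. Coordinatewise powers**

Let $\ell>0$. Split $\mathbb N$ into blocks $I_j$, $j\ge0$, of cardinality $n_j=\lceil2^{jq\ell}\rceil$, and put $\lambda(i)=2^j$ for $i\in I_j$. Take $U=\ell^1$, $\bar u=0$, $m=0$, $\epsilon=1$ and
$$\|x\|_s=\Big(\sum_i\lambda(i)^{sp}|x_i|^p\Big)^{1/p},\qquad d_t(u,u')=\sum_i\lambda(i)^t|u_i-u_i'|,\qquad G(u)_i=u_i|u_i|^{k-1}.$$
Let $S_\lambda$ keep the coordinates with $\lambda(i)\le\lambda$. This is a $p$-smooth scale. For sequences bounded by $2$ we have $\|G(u)-G(u')\|_t\le Cd_t(u,u')$. Hence $H_1)$, $H_2)$, $H_4)$ hold with $u''=u+S_\mu(u'-u)$.

The inverse of $a\mapsto a|a|^{k-1}$ is $\frac1k$-Hölder with constant at most $2$. Changing one coordinate of $u$ therefore gives $\pm2^{-k}e_i\in V_{N,\lambda}(u,h,1)$ whenever $\lambda(i)\le\lambda$. There are at most $C\lambda^{q\ell}$ such coordinates. By Hölder's inequality, the $\ell^1$ norm is at most $C\lambda^\ell$ on $S_\lambda B$. So $H_3)$ holds, even without the error term.

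**Example 4. Flows of additive vector fields**

Call a vector field on $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ *additive* if each component has the form $a_1(x_1)+\dots+a_n(x_n)$. Let $U$ be the space of sequences $u=(u_1,u_2,\dots)$ of additive fields with $\sum\|u_i\|_{C^1}<\infty$. Put $\bar u=0$, $X_s=H^s(\mathbb T^n,\mathbb R^n)$ and
$$d_t(u,u')=\sum_i\|u_i-u'_i\|_{C^{t+1}},\qquad\Phi_u=\lim_{i\to\infty}e^{u_i}\circ\dots\circ e^{u_1},\qquad G(u)=\Phi_u-id .$$
Flows are lifted to $\mathbb R^n$, and $S_\lambda$ keeps the frequencies $|\zeta|\le\lambda$. The map $\Phi_u$ is the time-one map of the control equal to $2^iu_i$ on $[1-2^{1-i},1-2^{-i})$.

For $d_0(u,0),d_0(u',0)\le1$, the variational equations, interpolation and Gronwall's lemma give the standard estimates
$$\|\Phi_u^{\pm1}-id\|_{C^{t+1}}\le C_td_t(u,0),\qquad\|\Phi_u-\Phi_{u'}\|_{C^t}\le C_t\big(1+d_t(u,0)+d_t(u',0)\big)^{P_t}d_t(u,u').\tag{8}$$
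Let $J_\mu$ be convolution with $\mu^n\varphi(\mu\,\cdot)$, where $\varphi$ is a real Schwartz function with $\hat\varphi=1$ near zero. It preserves additivity and satisfies (4) in the norms $C^t$. Taking $u_i''=u_i+J_\mu(u_i'-u_i)$, we obtain $H_1)$, $H_2)$, $H_4)$ for every $m$ and small $\epsilon$.

## 3 Approximate solutions

The first lemma replaces a convex combination of increments by a succession of increments. The available increments may depend on the point in an arbitrary way.

**Lemma 3.1** *Let $(Z,D)$ be a complete metric space, infinite distances being allowed. Let $z_0\in Z$, and let $F:Z\to X_0$ be continuous on $Z_1=\{z:D(z,z_0)\le1\}$. Let $(Y,|\cdot|)$ be $p$-smooth with constant $K$ and continuously embedded in $X_0$. Take $v\in Y$, $\eta>0$ and $0<\theta\le1$ with $\theta^{1/q}|v|\le\eta$.*

*Assume that for all $z\in Z_1$ and $\xi\in Y^*$ with $|\xi|\le1$ there are $z'\in Z$ and $0<\tau\le\theta$ such that $w=F(z')-F(z)$ lies in $Y$ and*
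$$D(z,z')\le\tau,\qquad|w|\le\eta\tau^{1/p},\qquad\langle\xi,w-\tau v\rangle\le\eta\tau.\tag{9}$$
*Then $|F(z)-F(z_0)-v|\le A\eta$ for some $z\in Z_1$, where $A$ depends only on $p$ and $K$.*

**Proof** Choose $b\ge1$ with $pb^{p-1}+2^pK\le b^p$, and consider
$$\Sigma=\{(z,t)\in Z\times[0,1]:\ D(z,z_0)\le t,\ \ |F(z)-F(z_0)-tv|\le b\eta t^{1/p}\}.$$
It contains $(z_0,0)$. Since $Y$ is reflexive, its closed balls are closed in $X_0$. Hence $\Sigma$ is complete for the metric $\max(D(z,z'),|t-t'|)$. Ekeland's principle [6], applied to the function $-t$, gives $(z,t)\in\Sigma$ such that
$$t'-t\le\tfrac12\max(D(z,z'),|t'-t|)\qquad\forall\,(z',t')\in\Sigma.\tag{10}$$

Suppose that $t\le1-\theta$. Put $x=F(z)-F(z_0)-tv$ and apply (9) with $\xi=\xi_x/(b\eta)^{p-1}$. Since $\tau|v|\le\eta\tau^{1/p}$, inequality (3) yields
$$|x+w-\tau v|^p\le(b\eta)^pt+p(b\eta)^{p-1}\eta\tau+K(2\eta)^p\tau\le(b\eta)^p(t+\tau).$$
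Thus $(z',t+\tau)\in\Sigma$, which contradicts (10). Therefore $1-t<\theta$, and
$$|F(z)-F(z_0)-v|\le b\eta+\theta|v|\le(b+1)\eta.\qquad\square$$

From now on
$$\ell^*=\ell+q(k-1)\ell=\frac{pk-1}{p-1}\,\ell .$$

**Lemma 3.2** *Assume $H_1)$–$H_3)$. Fix an integer $\sigma\ge1$ and numbers $\kappa_0>0$, $0<\alpha\le1/(m+1)$. There are an integer $N\ge\sigma+m$ and positive constants $\beta_0\le1$, $C$, $C'_t$ with the following property. For $\lambda\ge1$ and $a>0$ put*
$$c=(a\lambda^{\ell^*})^{1/k},\qquad\beta=c\lambda^m,\qquad\mu=\lambda\beta^{-\alpha}.$$
*If $\beta\le\beta_0/\lambda$, $D_{N,\lambda}(u,\bar u)\le\epsilon/2$ and $\|f\|_0\le a$, then some $u^+\in W$ satisfies*
$$\|G(u^+)-G(u)-S_\lambda f\|_{\sigma,\lambda}\le\kappa_0a,\tag{11}$$
$$d_{N,\lambda}(u,u^+)\le Cc,\qquad D_{N,\lambda}(u,u^+)\le C\beta^\alpha,\qquad d_t(u,u^+)\le C'_tc\mu^t\quad\forall\,t.\tag{12}$$

**Proof** *Choice of constants.* Choose equivalent $p$-smooth norms $|\cdot|_t$ on $X_t$ for $t=0,\dots,\sigma$. Give $Y=X_\sigma$ a norm $|x|$ equal to a fixed multiple of $(\sum_t\lambda^{-tp}|x|_t^p)^{1/p}$, chosen so that
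$$|x|\le\|x\|_{\sigma,\lambda}\le A'|x|.$$
Adding the inequalities (3) and using Hölder's inequality shows that this norm is $p$-smooth. Its constant $K$, and also $A'$, are independent of $\lambda$. Let $A$ be given by Lemma 3.1, and put $\eta_0=\kappa_0/(AA')$ and $\eta=\eta_0a$.

Fix $N$ so large that $H_3)$ applies and
$$\alpha(N-\sigma-m)\ge k+km+\ell^*+\sigma(P_\sigma+1).\tag{13}$$
Let $\rho,M,h_0$ correspond to $N$ and $\kappa=\eta_0/4$. Set
$$v=S_\lambda f,\qquad T=a\lambda^\ell/\rho,\qquad\theta=\theta_0\lambda^{-q\ell},\qquad h=(2T\theta)^{1/k}.$$
By (4), $|v|\le Ca$. Hence a constant $\theta_0\in(0,1]$ can be fixed so that
$$\theta^{1/q}|v|\le\eta,\qquad2MT\theta^{1/q}\le\eta/2.\tag{14}$$
The definition of $\ell^*$ gives $h/\theta=\gamma c$, where $\gamma$ is independent of $a$ and $\lambda$. In particular $h\le\gamma\beta\lambda^{-m}$. For small $\beta_0$ we therefore have $h\le\min(h_0,\epsilon)\lambda^{-m}$.

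*Choice of an increment.* Let $D_{N,\lambda}(z,\bar u)\le\epsilon$ and $\xi\in Y^*$, $|\xi|\le1$. We claim that there are $z'$ and $0<\tau\le\theta$ such that $w=G(z')-G(z)$ satisfies
$$d_{N,\lambda}(z,z')\le\gamma c\tau,\qquad|w|\le\tfrac\eta2\tau^{1/p},\qquad\langle\xi,w-\tau v\rangle\le\tfrac\eta2\tau.\tag{15}$$
The vector $v/T$ belongs to the left-hand side of (7). The functional $\xi$ is bounded by $1$ on $B^{N,\lambda}$, and $T\kappa\rho\lambda^{-\ell}=\eta/4$. So there are a $k$-th order quotient $w_1\in MB^{N,\lambda}$ at $z$ and $w_2\in G^{(1)}_{N,\lambda}(z)$ with
$$T\langle\xi,w_1+w_2\rangle<\langle\xi,v\rangle+\eta/2.$$
Thus $2T\langle\xi,w_i\rangle<\langle\xi,v\rangle+\eta/2$ for $i=1$ or $i=2$.

If $i=1$, take $\tau=\theta$ and a point $z'\in B_h^{N,\lambda}(z)$ producing $w_1$. Then $w=2T\theta w_1$, and (15) follows from (14).

If $i=2$, there are arbitrarily small $\tau$ and points $z'$ with $d_{N,\lambda}(z,z')\le2T\tau$ and $w=2T\tau(w_2+o(1))$ in $Y$. We have $2T=h^k/\theta\le\gamma c$ and $p>1$. Hence (15) holds when $\tau$ is small enough.

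*Smoothing the increment.* Since $d_m(z,z')\le\lambda^mh\le\epsilon$, assumption $H_2)$ gives a point $z''$. Observe that
$$c\mu^m=\beta^{1-\alpha m}\le\beta^\alpha.\tag{16}$$
Using (5) with $(i,j)=(t,t)$, $(t,t+m)$ and $(0,t)$, we obtain
$$d_{N,\lambda}(z,z'')\le Cc\tau,\qquad D_{N,\lambda}(z,z'')\le C\beta^\alpha\tau,\qquad d_t(z,z'')\le C_t'c\mu^t\tau\quad\forall\,t.\tag{17}$$

Next apply (6) with $t=\sigma$ and $j=N$. The expression in parentheses is at most $3\lambda^\sigma$. Hence
$$|G(z'')-G(z')|\le\tilde C\lambda^{\sigma P_\sigma}\mu^{\sigma+m-N}\lambda^Nc\tau=\tilde C\lambda^{\sigma(P_\sigma+1)}\beta^{1+\alpha(N-\sigma-m)}\tau\le\tilde C\beta a\tau .$$
The last inequality uses (13), $\lambda\le1/\beta$ and $a=\beta^k\lambda^{-km-\ell^*}$. For small $\beta_0$ this bound is at most $\eta\tau/2$. So $G(z'')-G(z)$ satisfies the last two inequalities of (9).

*Conclusion.* With the constants of (17), define on $U$
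$$D=\max\Big\{\frac{d_{N,\lambda}}{Cc},\ \frac{D_{N,\lambda}}{C\beta^\alpha},\ \sup_t\frac{d_t}{C'_tc\mu^t}\Big\}.$$
This metric is complete: a $D$-Cauchy sequence converges to one and the same point for every $d_t$, and hence for $D$. Decrease $\beta_0$ so that $C\beta_0^\alpha\le\epsilon/2$. Then $D(z,u)\le1$ implies $D_{N,\lambda}(z,\bar u)\le\epsilon$, and (17) says that $D(z,z'')\le\tau$. Lemma 3.1 applies with $F=G$ and $z_0=u$, and gives (11) and (12). $\square$

## 4 High order inverse with loss of derivatives

Let $(X_s)$ be a $p$-smooth scale and let $G$ be as in Section 2. For an integer $r$ put
$$s_r=kr+\frac{pk-1}{p-1}\,\ell,\qquad\omega_r(x)=\sum_{i\ge0}\big(2^{is_r}\|R_ix\|_0\big)^{1/k}.$$
We write $\operatorname{dist}_r$ for the distance to a set in the metric $d_r$.

**Theorem 4.1 (Inverse Mapping Theorem)** *Assume $H_1)$–$H_3)$, and let $r>m$ be an integer. There are an integer $N$ and $\delta,L>0$ with the following property. If*
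$$d_{N+m}(u,\bar u)\le\epsilon/8,\qquad y\in X_0,\qquad\omega_r(y-G(u))\le\delta,$$
*then some $u'\in W$ satisfies*
$$G(u')=y,\qquad d_r(u,u')\le L\,\omega_r(y-G(u)).\tag{18}$$

**Corollary 4.2** *Under the same assumptions let $s>s_r$. There is $L_s$ such that, for $u$ as above and $\|y-G(u)\|_s$ small enough,*
$$\operatorname{dist}_r(u,G^{-1}(y))\le L_s\|y-G(u)\|_s^{1/k}.$$

**Proof** By (4), $\|R_ix\|_0\le C2^{-is}\|x\|_s$. Thus $\omega_r(x)\le C\|x\|_s^{1/k}$. $\square$

**Remark** In Example 1 we have $\omega_r(x)=\|x\|^{1/k}$. So Theorem 4.1 contains Theorem 1.1, together with the inclusion $G(u)+L^{-k}h^kB\subset G(B_h(u))$ for small $h$.

**Proof (of Theorem 4.1)** Fix an integer $\nu>6s_{r+1}$, and put $\sigma=\nu+1$ and $\alpha=1/\nu$. This large value of $\nu$ will be needed in Theorem 4.3. Let $\Lambda\ge\max(2,2C_\sigma)$ be a power of two, with $C_\sigma$ from (4). Let $N$ and $\beta_0$ be given by Lemma 3.2 for $\kappa_0=\Lambda^{-\nu}/2$.

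We describe the iteration for slightly more general data. Let $\lambda_0\ge1$ and $\lambda_j=\Lambda^j\lambda_0$. Let $y=G(u_0)+\sum_{j\ge0}g_j$ in $X_0$, and put $b_j=\|g_j\|_{\sigma,\lambda_j}$. Assume that
$$D_{N,\lambda_0}(u_0,\bar u)\le\epsilon/4,\qquad\Delta:=\sum_j(\lambda_j^{s_r}b_j)^{1/k}\le\delta_0,\tag{19}$$
where $\delta_0$ is a small constant. No constant below depends on $\lambda_0$, $u_0$ or the $g_j$.

Define $a_0=b_0$, $a_{j+1}=\Lambda^{-\nu}a_j+b_{j+1}$ and
$$c_j=(a_j\lambda_{j+1}^{\ell^*})^{1/k},\qquad\beta_j=c_j\lambda_{j+1}^m.$$
Since $t\mapsto t^{1/k}$ is subadditive and $\nu>s_r$,
$$\sum_jc_j\lambda_{j+1}^r\le\Lambda^{s_r/k}\sum_j\sum_{i\le j}\Lambda^{-(\nu-s_r)(j-i)/k}(\lambda_i^{s_r}b_i)^{1/k}\le C\Delta.\tag{20}$$
As $r\ge m+1$, it follows that $\beta_j\le C\Delta/\lambda_{j+1}$. Thus for small $\delta_0$
$$\beta_j\le\beta_0/\lambda_{j+1},\qquad C\sum_j\beta_j^\alpha\le\epsilon/4,\tag{21}$$
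where the last $C$ is the constant of (12).

We construct $u_j$ by induction so that
$$f_j:=G(u_0)+g_0+\dots+g_j-G(u_j)\quad\text{satisfies}\quad\|f_j\|_{\sigma,\lambda_j}\le a_j.\tag{22}$$
This holds for $j=0$. If $a_j=0$, put $u_{j+1}=u_j$. Otherwise let $u_{j+1}$ be given by Lemma 3.2 for $(u,\lambda,a,f)=(u_j,\lambda_{j+1},a_j,f_j)$. The lemma applies because $D_{N,\lambda}$ is nonincreasing in $\lambda$, so that (12), (19) and (21) give $D_{N,\lambda_{j+1}}(u_j,\bar u)\le\epsilon/2$.

We have
$$f_{j+1}=(f_j-S_{\lambda_{j+1}}f_j)-\big(G(u_{j+1})-G(u_j)-S_{\lambda_{j+1}}f_j\big)+g_{j+1}.$$
In the norm $\|\cdot\|_{\sigma,\lambda_{j+1}}$, the first term is at most
$$C_\sigma\lambda_{j+1}^{-\sigma}\|f_j\|_\sigma\le C_\sigma\Lambda^{-\sigma}a_j\le\Lambda^{-\nu}a_j/2.$$
The second is at most $\Lambda^{-\nu}a_j/2$ by (11), and the third has norm $b_{j+1}$. This proves (22) for $j+1$.

Since $N\ge\sigma>r$, inequalities (12) and (20) yield
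$$\sum_jd_r(u_j,u_{j+1})\le L_0\Delta.\tag{23}$$
So $u_j$ converges for $d_r$ to some $u'\in W$. By (20), $a_j\to0$. Hence $G(u_j)\to y$ in $X_0$, and $G(u')=y$ by $H_1)$.

It remains to choose the data. Put $x=y-G(u)$ and
$$u_0=u,\qquad\lambda_0=1,\qquad g_0=S_1x,\qquad g_j=S_{\lambda_j}x-S_{\lambda_{j-1}}x.\tag{24}$$
Then $g_j=S_{2\lambda_j}g_j$, so $b_j\le C\|g_j\|_0$. For $j\ge1$, $g_j$ is the sum of the $R_ix$ with $\lambda_{j-1}<2^i\le\lambda_j$. Therefore $\Delta\le C\omega_r(x)$. Since $D_{N,1}=d_{N+m}$, condition (19) holds for small $\delta$, and (23) gives (18). $\square$

We give $U_\infty$ and $X_\infty$ the topologies defined by all their metrics and norms.

**Theorem 4.3 (Open Mapping Principle)** *Assume $H_1)$–$H_4)$.*

*i) The constants in Theorem 4.1 can be chosen so that one may take $u'\in U_\infty$ whenever $u\in U_\infty$ and $y\in G(\bar u)+X_\infty$.*

*ii) $G$ is an open map from $\{u\in U_\infty:d_m(u,\bar u)<\epsilon/8\}$ to $G(\bar u)+X_\infty$.*

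**Proof** Call the preceding construction an iteration of level $r$. Consider one in which $u_0\in U_\infty$, $y\in G(\bar u)+X_\infty$, $y\ne G(u_0)$ and $b_j=O(\lambda_j^{-\sigma})$. By $H_4)$ and (4), the last condition holds for the choice (24). It also holds for the trivial decomposition, in which $g_0=y-G(u_0)$ and $g_j=0$ for $j\ge1$. The constants implied by $O$ may depend on the iteration and on $t$, but not on $j$.

Some $b_i$ is positive and $\sum\lambda_i^\nu b_i<\infty$. Thus $\lambda_j^\nu a_j=\sum_{i\le j}\lambda_i^\nu b_i$ has a finite positive limit. By (22),
$$\|y-G(u_j)\|_0=O(\lambda_j^{-\nu}).$$
Since $1\ge\beta_j\ge a_j^{1/k}\ge a_j$, the smoothing parameter $\mu_j=\lambda_{j+1}\beta_j^{-1/\nu}$ is $O(\lambda_j^2)$. From (12), (16) and $H_4)$ we get, for every integer $t\ge1$,
$$d_{t+m}(u_j,\bar u)=O(\lambda_j^{2t}),\qquad\|y-G(u_j)\|_t=O(\lambda_j^{2t}).$$
Inequalities (4) imply $\|x\|_t\le C\|x\|_0^{1/2}\|x\|_{2t}^{1/2}$. Hence $\|y-G(u_j)\|_t=O(\lambda_j^{2t-\nu/2})$ for every integer $t\ge0$.

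Put $\lambda_j'=\lambda_j^3$, and let $\sigma'$ be the value of $\sigma$ at level $r+1$. Since $\nu>6s_{r+1}$, we obtain
$$(\lambda_j')^{-t}d_{t+m}(u_j,\bar u)\to0\quad(t\ge1),\qquad(\lambda_j')^{s_{r+1}}\|y-G(u_j)\|_{\sigma',\lambda_j'}\to0 .$$
Suppose that $d_m(u_j,\bar u)\le\epsilon/4$ for all $j$. Then for large $j$, condition (19) holds at level $r+1$ with initial data $(u_j,\lambda_j')$ and the trivial decomposition. Moreover, the new $\Delta$ is as small as we wish.

Now start with $d_m(u_0,\bar u)\le\epsilon/8$ and $L_0\Delta\le\epsilon/16$. After finitely many steps pass to level $r+1$, then to level $r+2$, and so on. If $G(u_j)=y$ at a point of passage, stop there. Choose the passages so late that the iteration of level $r+i$ has $d_{r+i}$-length at most $2^{-i}L_0\Delta$ and starts with $\|y-G(u_j)\|_0\le2^{-i}$. Here $L_0$ and $\Delta$ refer to the first iteration.

The total $d_r$-length is at most $2L_0\Delta\le\epsilon/8$. So the condition $d_m(u_j,\bar u)\le\epsilon/4$ is preserved throughout. The resulting sequence lies in $U_\infty$ and is Cauchy for every $d_t$. Its limit $u'\in U_\infty$ satisfies $G(u')=y$ and $d_r(u_0,u')\le2L_0\Delta$.

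Starting from (24) proves i). For ii), fix $u$ in the indicated set and $r>m$. Choose $\lambda_0$ so large that $D_{N,\lambda_0}(u,\bar u)\le\epsilon/8$, and start with the trivial decomposition. Then $\Delta\to0$ as $\|y-G(u)\|_\sigma\to0$. Hence the image of every $d_r$-ball about $u$ in $U_\infty$ is a neighborhood of $G(u)$. $\square$

## 5 Optimality of the loss

The estimate (18) cannot be improved under our assumptions, except for its constant, by any bound depending only on the norms of the dyadic blocks of $y-G(u)$.

**Theorem 5.1** *Let $1<p\le2$, $k\ge1$, $\ell>0$, and let $G$ be the map of Example 3, which satisfies $H_1)$–$H_4)$. Let $r\ge0$ be an integer.*

*i) If $y\in X_0$ is constant on each block $I_j$, then $\operatorname{dist}_r(0,G^{-1}(y))\ge\omega_r(y)$.*

*ii) There are $y$ of arbitrarily small norm in $X_{s_r}$ which have no preimage at finite $d_r$-distance from $0$.*

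**Proof** In i), $|y_i|=n_j^{-1/p}\|R_jy\|_0$ for $i\in I_j$. If $G(u)=y$, then $|u_i|=|y_i|^{1/k}$. Therefore
$$d_r(u,0)=\sum_j\big(2^{jkr}n_j^{k-1/p}\|R_jy\|_0\big)^{1/k}\ge\omega_r(y),$$
because $n_j\ge2^{jq\ell}$ and $q\ell(k-1/p)=\ell^*$.

For ii), choose such a $y$ with $\|R_jy\|_0=\delta\,2^{-js_r}/(j+1)$. Then $\|y\|_{s_r}\le C\delta$ since $p>1$, while $\omega_r(y)=\infty$ since $k\ge1$. $\square$

**Remark** Theorem 1.1 applies to this map for no pair $(d_r,X_s)$. If $s\le s_r$, its conclusion fails by ii). If $s>s_r$, then $G$ is not continuous at $0$ from $d_r$ to $X_s$. Indeed, for $i\in I_j$ the point $u=\delta2^{-jr}e_i$ satisfies $d_r(u,0)=\delta$ and $\|G(u)\|_s=\delta^k2^{j(s-kr)}$.

## 6 Applications

### 6.1 Taylor coefficients of a tame map

We give a counterpart of [9, Theorem 6.2] with loss of derivatives. Let $(E_t)$ be as in Example 2, let $(X_s)$ be a $p$-smooth scale, and let $k$ be an integer. Assume that for every integer $t\ge0$ the map $G$ is of class $C^{k+1}$ from $\{u\in E_{t+m_0}:\|u\|'_{m_0}<1\}$ to $X_t$. Assume also that its derivatives $A_i(u)$, $1\le i\le k+1$, satisfy
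$$\|A_i(u)w^i\|_t\le C_t\big(\|w\|'_{t+m_0}+\|u\|'_{t+m_0}\|w\|'_{m_0}\big)(\|w\|'_{m_0})^{i-1}.\tag{25}$$
Let $\mathcal T_{N,\lambda}(u)$ be the set of vectors $A_i(u)w^i$ such that $1\le i\le k$, $\|w\|'_t\le\lambda^t$ for $t\le N+m_0$, and $A_j(u)w^j=0$ for $1\le j<i$.

**Theorem 6.1** *Suppose that for some $\epsilon\in(0,1)$ and all large $N$ there are $\rho,M>0$ such that, in $X_N$,*
$$\rho\lambda^{-\ell}S_\lambda B\subset\overline{co}\,\big(\mathcal T_{N,\lambda}(u)\cap MB^{N,\lambda}\big)$$
*whenever $\lambda\ge1$ and $\|u\|'_{t+m_0}\le\epsilon\lambda^t$ for $t\le N$. Then, after decreasing $\epsilon$, Theorems 4.1 and 4.3 apply at $\bar u=0$ with any integer $m\ge(k+1)m_0+\ell$.*

**Proof** By (25) and Example 2, only $H_3)$ has to be checked. Let $u,\lambda,h$ be as in $H_3)$, with $h_0$ small. Take $A_i(u)w^i\in\mathcal T_{N,\lambda}(u)\cap MB^{N,\lambda}$ and define $\tau>0$ by $\tau^i/i!=h^k/k!$. Then $\tau\le h$, so $u+\tau w\in B_h^{N,\lambda}(u)$.

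For $t\le N$, the norm $\|\cdot\|'_{t+m_0}$ is at most $2\lambda^t$ on the segment from $u$ to $u+\tau w$. Taylor's formula and (25) give
$$\Big\|\frac{G(u+\tau w)-G(u)}{h^k}-\frac{A_i(u)w^i}{k!}\Big\|_{N,\lambda}\le Ch\lambda^{(k+1)m_0}\le Ch_0\lambda^{-\ell}.$$
Given $\kappa$, choose $h_0$ with $Ch_0\le\min(1,\kappa\rho/(2\,k!))$. Passing to closed convex hulls yields (7) with the constants $\rho/k!$ and $M+1$. $\square$

### 6.2 Cost of controlling a flow by additive fields

Agrachev and Caponigro [1] proved exact controllability on the identity component of the diffeomorphism group, when the available fields act transitively and may be multiplied by arbitrary smooth functions. Additive fields are not stable under such multiplication. For $n\ge2$, the derivative at $0$ of the map $G$ of Example 4 has a range of infinite codimension, since it consists of additive fields. This example shows that every order $k=n$ occurs naturally.

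**Theorem 6.2** *For $n\ge2$, the map of Example 4 satisfies $H_1)$–$H_4)$ with $p=2$, $k=n$, $\ell=3n/2$ and $m=2n$. In particular, let $r>2n$ be an integer and $s>nr+3n(2n-1)/2$. Then for every smooth periodic $y$ with $\|y\|_{H^s}$ small there is $u\in U_\infty$ such that*
$$\Phi_u=id+y,\qquad\sum_i\|u_i\|_{C^{r+1}}\le L\|y\|_{H^s}^{1/n}.$$
*The exponent $1/n$ cannot be increased, however large $s$ is.*

We do not claim that the value of $s$ is optimal for this particular map.

**Proof** *Brackets.* Put $Y_{\zeta,l}=e^{i\zeta\cdot x}e_l$ for $\zeta\in\mathbb Z^n$. Suppose that $\zeta$ has at least two nonzero entries. Choose $j$ with $\zeta_j\ne0$, taking $j=l$ if $\zeta_l\ne0$. Then $\zeta'=\zeta-\zeta_je_j$ has $\zeta'_l=0$, and therefore
$$[Y_{\zeta',j},Y_{\zeta_je_j,l}]=i\zeta_jY_{\zeta,l}.$$
Call the additive fields $\pm\cos(bx_j)e_l$ and $\pm\sin(bx_j)e_l$, $b\in\mathbb Z$, elementary of frequency $|b|$. Argue by induction on the number of nonzero entries of $\zeta$, and take real and imaginary parts. We find that $\cos(\zeta\cdot x)e_l$ and $\sin(\zeta\cdot x)e_l$ are linear combinations of iterated brackets, of length at most $n$, of elementary fields of frequency at most $|\zeta|$. The absolute values of the coefficients sum to at most $2^n$.

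*Verification of $H_3)$.* Let $D_{N,\lambda}(u,0)\le\epsilon$ and $\Phi=\Phi_u$. By (8), $\|\Phi^{\pm1}-id\|_{C^{t+1}}\le C\lambda^t$ for $t\le N$. By the chain rule, composition with $\Phi^{\pm1}$ is uniformly bounded for the norms $\|\cdot\|_{N,\lambda}$ and $\|\cdot\|_{N+1,\lambda}$.

For $f\in B$ and $\Gamma\ge1$ put $Q=S_{\Gamma\lambda}((S_\lambda f)\circ\Phi^{-1})$. By (4),
$$\|S_\lambda f-Q\circ\Phi\|_{N,\lambda}\le C/\Gamma\le\kappa/2\tag{26}$$
once $\Gamma$ is fixed large enough. From now on constants may depend on $\Gamma$.

Let $\mathcal Z$ be the symmetric set of fields $\hat Z=\lambda^{1-j}Z$, where $Z$ is an iterated bracket of length $j\le n$ of elementary fields of frequency at most $\Gamma\lambda$. We have $\|\hat Z\|_{N,\lambda}\le C$. By the Cauchy–Schwarz inequality, the Fourier coefficients of $Q$ have absolute sum at most $C\lambda^{n/2}$. Hence
$$Q\in C\lambda^{\ell-1}co\,\mathcal Z.\tag{27}$$

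The change of variable $x\mapsto\lambda x$ turns the fields $Y/\lambda$, with $Y$ elementary of frequency at most $\Gamma\lambda$, into fields whose derivatives of each order are uniformly bounded. The classical expansion of a commutator of flows therefore applies uniformly. For $\hat Z\in\mathcal Z$ of length $j$ and $0<\tau\le1$, it gives a composition $\Theta$ of at most $4^n$ flows $e^{\pm\tau Y/\lambda}$ with
$$\Theta-id=\lambda^{-1}\tau^j(\hat Z+\hat R),\qquad\|\hat R\|_{N,\lambda}\le C\tau.$$
Take $\tau=(c_0h)^{n/j}\le c_0h$, with a small constant $c_0$.

Form $u^{(i)}$ by keeping the first $i$ terms of $u$, followed by the fields composing $\Theta$ and then by zeros. For large $i$,
$$d_{N,\lambda}(u,u^{(i)})\le Cc_0h+o(1)\le h.$$
By (8), $G(u^{(i)})-G(u)\to(\Theta-id)\circ\Phi$ in $C^N$. Thus, for a suitable $M$,
$$c_0^n\lambda^{-1}(\hat Z+\hat R)\circ\Phi\in V_{N,\lambda}(u,h,M).$$
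By (27) and convexity, there is $\rho>0$ such that $\rho\lambda^{-\ell}Q\circ\Phi$ lies within $Ch$ of $V_{N,\lambda}(u,h,M)$. For $h\le h_0\lambda^{-m}$ and small $h_0$, this distance is less than $\kappa\rho\lambda^{-\ell}/2$. Together with (26), this proves (7). Theorem 4.3 and Corollary 4.2 now give the required $u$.

*The exponent.* Let $d_r(u,0)=\vartheta\le1$. Write $u(t)$ for the corresponding control, viewed as a first order differential operator. Iterating the integral equation of the flow gives, uniformly on $\mathbb T^n$,
$$\Phi_u-id=\sum_{j=1}^{n-1}\int_{0<t_1<\dots<t_j<1}u(t_1)\cdots u(t_j)\,id\ dt_1\cdots dt_j+O(\vartheta^n).$$
Each integrand is a sum of products of fewer than $n$ functions of one variable. Its Fourier coefficient at $(1,\dots,1)$ therefore vanishes. So reaching $y=\delta\cos(x_1+\dots+x_n)e_1$ requires $\vartheta\ge c\,\delta^{1/n}$. $\square$
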